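# MATCHING RELAXATIONS, SIDE CONSTRAINTS AND COMPACT LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nemhauser and Weber bound the maximum weight set partitioning problem by rewriting it as a matching problem with side constraints and dualizing those constraints. We ask how much a better rewriting can gain when any graph and any linear side constraints are allowed. For a feasible problem, every such formulation with $N$ variables can be replaced by one linear program with $N^{O(1/\epsilon)}$ inequalities whose bound is within a factor $1+\epsilon$ of the Lagrangian bound for all nonnegative weights. An additive version holds for weights of either sign, and the order of the exponent is best possible. We deduce large duality gaps, with no complexity assumption, for polynomial size formulations chosen independently of the weights. We also show that, for given weights, a best splitting of the columns into edges is always induced by a binary tree on the rows.

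## 1. INTRODUCTION

Let $A$ be an $m\times n$ matrix of zeros and ones and let $d$ be a real vector of weights. The set partitioning problem is

$$(SP)\qquad \max\{dy : Ay=1,\ y\in\{0,1\}^n\}.$$

We call its feasible solutions partitions. We assume throughout that a partition exists and that $A$ has no zero column. The linear programming relaxation is denoted by $(SPLP)$, and optimal values by $v(\cdot)$.

Nemhauser and Weber [12] split each column of $A$ into edges, require the edges of a column to take equal values, and move these equations into the objective function. What remains is a matching problem, and the resulting Lagrangian bound is never worse than $v(SPLP)$. Samer et al. [14] develop related relaxations for generalized partitioning problems.

The reformulation is far from unique. One may split the columns differently, impose several splittings at once, or add auxiliary nodes and more elaborate side constraints. We ask how strong the bound can become in this way.

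The known limitations of linear programs [2,4,5,11] do not settle this question. They concern systems with few inequalities, whereas every linear description of the matching polytope of a complete graph has exponential size, even with extra variables (Rothvoss [13]). Avis and Tiwary [1] prove lower bounds when the odd set inequalities of the original variables are free of charge. Their bounds concern exact descriptions and do not cover a matching problem on auxiliary variables. The matching polytope does have a familiar approximation, obtained by keeping only the small odd sets (see [3,16]). However, that approximation is a dilation about the origin, and equality constraints destroy its guarantee.

Our main result, Theorem 1, approximates a matching polyhedron by a dilation about *any one of its points*. If the point satisfies the side constraints, the guarantee survives them. Hence, for nonnegative weights, matching formulations of polynomial size achieve the same approximation ratios as linear programs of polynomial size, up to an arbitrarily small constant loss.

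The closest earlier work is by Ventura and Eisenbrand [17], who give a compact description of the cone of the perfect matching polytope at a vertex; see also [9,18]. We borrow the idea that the odd cuts crossed once by a fixed matching reduce to ordinary source–sink cuts. We extend it to cuts crossed a bounded number of times and obtain a guarantee for the whole polyhedron.

Section 2 defines the formulations and Section 3 states the main result. Section 4 derives duality gaps for matrices with four ones per column, the type used in the experiments of [12]. Section 5 characterizes the best splitting.

## 2. MATCHING FORMULATIONS

Let $M$ be an integer matrix with row set $V$ and $N\ge2$ columns, such that the absolute values in each column sum to at most two. For an integer vector $b$, let

$$P=\operatorname{conv}\{x: Mx=b,\ x\ge0 \text{ and integer}\}.$$

We call $P$ a *matching polyhedron*. This class covers perfect matchings, $b$-matchings and bidirected flows.

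Associate with $M$ a graph $G$ on the nodes $V\cup\{0\}$. A column with two entries $\pm1$ is an edge between the corresponding rows. A column whose only nonzero entry is $\pm1$ is an edge from that row to node $0$. The other columns belong to no cut. Let $\delta(U)$ be the set of edges with exactly one end in $U$. We write $x(\delta(U))$ and $b(U)$ for the sums of components over these sets. Adding the rows in $U\subseteq V$ shows that every integer solution $z$ of $Mz=b$ satisfies

$$z(\delta(U))\equiv b(U)\pmod 2. \tag{1}$$

**PROPOSITION 1** (Edmonds [7], Edmonds and Johnson [8]; see [15, Chapter 36]): $P$ is described by $Mx=b$, $x\ge0$ and

$$x(\delta(U))\ge1\quad\text{for all }U\subseteq V\text{ with }b(U)\text{ odd}. \tag{2}$$

A *matching formulation* of $A$ consists of a matching polyhedron $P$, real side constraints $Sx=s$, and a real matrix $H$. We require that every partition equal $Hx$ for some $x\in P$ with $Sx=s$. The *size* of the formulation is $N$. There is no limit on the number of side constraints or on the magnitude of the data. The Lagrangian dual is

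$$(LD)\qquad \inf_\lambda\ \sup\{dHx-\lambda(Sx-s): Mx=b,\ x\ge0\text{ and integer}\}.$$

**PROPOSITION 2** (see Geoffrion [10]): For every $d$,

$$v(SP)\le v(LD)=\sup\{dHx: x\in P,\ Sx=s\}.$$

The formulation of [12] arises from a *splitting*. This divides the rows of each column into pairs, with one singleton left over if the column has an odd number of ones. (In [12] the singleton is paired with an added, redundant row.) The pieces are the columns of $M$, the vector $b$ is all ones, and the side constraints equate the pieces of each column.

A block diagonal $M$ imposes several splittings at once. Taking $M=0$ and $b=0$ gives an arbitrary linear program in standard form.

For comparison, a *linear relaxation* of $A$ is a system of linear equations and inequalities, together with a linear map under which every partition is the image of a solution. Its size is the number of inequalities.

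## 3. APPROXIMATING THE LAGRANGIAN DUAL

The construction classifies the constraints (2) by their value at a reference point $x^0$. Those with small value may be exponentially numerous, but a few flow problems enforce them all. Those with large value can be omitted, because a short step toward $x^0$ repairs any violation. The details are given in the Appendix.

**THEOREM 1:** Let $P\subseteq\mathbb R^N$ be a matching polyhedron, let $x^0\in P$, and let $k$ be an odd positive integer.

(a) There is a polyhedron $R\supseteq P$, the projection of a linear system with at most $(2N)^{k+2}$ inequalities, such that

$$\frac{(k+1)x+x^0}{k+2}\in P\quad\text{for every }x\in R. \tag{3}$$

(b) Suppose $P$ belongs to a matching formulation and $Sx^0=s$. Then for every real $d$, the linear program

$$(LP_k)\qquad \max\{dHx: x\in R,\ Sx=s\}$$

satisfies

$$v(LD)\le v(LP_k)\le v(LD)+\frac{v(LD)-dHx^0}{k+1}. \tag{4}$$

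The constraints of $(LP_k)$ do not depend on $d$.

**COROLLARY:** For every matching formulation of size $N$ and every $0<\epsilon\le1$, there is a linear relaxation of size at most $(2N)^{1/\epsilon+3}$ whose value lies between $v(LD)$ and $(1+\epsilon)v(LD)$ for all $d\ge0$.

**PROOF:** Choose $x^0\in P$ with $Sx^0=s$ so that $Hx^0$ is a partition. Then $dHx^0\ge0$. Apply (4) with the least odd positive $k$ satisfying $k+1\ge1/\epsilon$. □

The following example shows that keeping the small odd sets would not give the Corollary, even without side constraints. Let $A=M$ be the incidence matrix of two disjoint cycles of odd length $\ell$, joined by one edge $g$. Give weight one to the two cycle edges at one end of $g$, and weight zero to all other edges. Every perfect matching uses $g$, so $v(LD)=0$. The point with value $1/2$ on every cycle edge and $0$ on $g$ satisfies (2) whenever $|U|<\ell$, yet its weight is one.

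The exponent in Theorem 1 must grow linearly with $k$. To see this, let $M$ be the incidence matrix of the complete graph on $m$ nodes, with a slack column for each node. Let $b=1$ and let $x^0$ represent the empty matching. By (3), the projection of $R$ onto the edge variables lies between the matching polytope and its dilation by $1+\epsilon$, where $\epsilon=1/(k+1)$. Sinha [16] proved that for $2/m\le\epsilon\le1$ such an approximation needs at least $\binom{m}{\alpha/\epsilon}$ inequalities, for an absolute constant $\alpha>0$. For large fixed $k$ and growing $m$, this is $N^{\Omega(k)}$.

The sign condition in the Corollary also matters. For minimum cost problems we obtain only the additive bound (4), and no ratio bound holds in general. Indeed, for each fixed $0<\eta<1$, a linear relaxation of the perfect matchings of a complete graph needs exponential size to imply $x(\delta(U))\ge\eta$ for all odd $U$ (Braun and Pokutta [3]).

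## 4. DUALITY GAPS

We now exhibit matrices for which every matching formulation of moderate size has a large gap.

Fix $q\ge3$. For each ordered pair of distinct $i,j\in\{1,\ldots,q\}$, introduce two rows $r_{ij}$ and $t_{ij}$. For fixed $i$, let $j^+$ be the successor of $j$ in a cyclic ordering of $\{1,\ldots,q\}\setminus\{i\}$. Put

$$e_{ij}^0=\{r_{ij},t_{ij}\},\qquad e_{ij}^1=\{r_{ij},t_{ij^+}\}.$$

For each unordered pair $\{i,j\}$ introduce the four columns

$$e_{ij}^\alpha\cup e_{ji}^\beta,\qquad \alpha,\beta\in\{0,1\}.$$

We say that such a column has label $\alpha$ at $i$ and label $\beta$ at $j$. The resulting matrix $A_q$ is square of order $2q(q-1)$, with exactly four ones per column.

The rows $r_{ij}$ force a partition to choose exactly one column for each pair. Let $\alpha_{ij}$ be the label at $i$ of the column chosen for $\{i,j\}$. Row $t_{ij^+}$ then reads

$$\alpha_{ij}+(1-\alpha_{ij^+})=1,$$

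so all labels at $i$ agree. Conversely, any agreeing labels give a partition. Thus the partitions are the vectors $y^B$, where $B\subseteq\{1,\ldots,q\}$ is the set of indices labeled one.

We use two families of weights. Let $p_{ij}(y)$ be the variable of the column for $\{i,j\}$ with both labels one. Let $p_i(y)$ be the sum of the two variables for $\{i,i+1\}$ with label one at $i$, taking indices modulo $q$. Following [2], define $d^I$ for $I\subseteq\{1,\ldots,q\}$ by

$$d^Iy=\sum_{i\in I}p_i(y)-2\sum_{\{i,j\}\subseteq I}p_{ij}(y).$$

Its entries lie in $\{-2,-1,0,1\}$, and

$$d^Iy^B=1-(|I\cap B|-1)^2. \tag{5}$$

Hence $v(SP)=1$ whenever $I\ne\emptyset$.

The second family consists of the *cut weights* of graphs on $\{1,\ldots,q\}$. For each edge $\{i,j\}$ of the graph, the two columns with unequal labels have weight one. All other columns have weight zero. Then $v(SP)$ is the size of a maximum cut.

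**THEOREM 2:**

(a) There is an absolute constant $c>0$ such that every matching formulation of $A_q$ of size $N$ has weights $d^I$ for which

$$v(SP)=1\quad\text{and}\quad v(LD)\ge\frac{cq}{\log_2N}.$$

For $q^3\le N\le2^q$, some formulation of size at most $N$ has $v(LD)=O(q/\log N)$ for all $I$.

(b) For each $0<\epsilon<1$ there is a $\gamma>0$ such that, for all large $q$, every matching formulation of $A_q$ of size at most $2^{q^\gamma}$ has cut weights for which

$$v(LD)>(2-\epsilon)\,v(SP).$$

For all cut weights, $v(SPLP)\le2\,v(SP)$.

The proof combines Theorem 1 with two published lower bounds. The nonnegative rank of a matrix is the least number of nonnegative rank one matrices that sum to it.

**PROPOSITION 3:**

(a) (Braverman and Moitra [5], Braun and Pokutta [4].) There is an absolute constant $c_0>0$ with the following property. Let $\sigma\ge1$, and let $Z$ be a nonnegative matrix whose rows and columns are indexed by the subsets of $\{1,\ldots,q\}$. Suppose $Z_{IB}=\sigma$ when $I\cap B=\emptyset$, and $Z_{IB}=\sigma-1$ when $|I\cap B|=1$. Then $Z$ has nonnegative rank at least $2^{c_0q/\sigma}$.

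(b) (Kothari, Meka and Raghavendra [11].) For each $\eta>0$ there is a $c_1>0$ such that the following holds for large $q$. A linear relaxation of maximum cut on $q$ nodes, with constraints independent of the graph and integrality ratio less than $2-\eta$, has size at least $2^{q^{c_1}}$.

**PROOF OF THEOREM 2:** (a) Let $\rho\ge1$ be the largest value of $v(LD)$ over the weights $d^I$. We may assume that $\rho$ is finite. Apply Theorem 1 with $k=1$ and $Hx^0=y^\emptyset$. Since $d^Iy^\emptyset=0$, we obtain a linear relaxation of size at most $(2N)^3$ whose value is at most $\sigma=3\rho/2$ for every $I$.

By linear programming duality, the function $\sigma-d^IHx$ equals, on the feasible set, a nonnegative constant plus a nonnegative combination of the slacks of the inequalities. Evaluate this identity at a feasible point representing $y^B$. The coefficients depend only on $I$ and the slacks only on $B$. Therefore the matrix

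$$Z_{IB}=\sigma-d^Iy^B$$

has nonnegative rank at most $(2N)^3+1\le N^7$. By (5), Proposition 3(a) applies to $Z$. It gives $7\log_2N\ge2c_0q/(3\rho)$, which is the claimed lower bound.

For the upper bound, put $h=\lfloor(\log_2N)/3\rfloor$. Divide $\{1,\ldots,q\}$ into $\lceil q/h\rceil$ blocks of size at most $h$. Impose $y\ge0$, and impose $d^Jy\le1$ for every subset $J$ of a block. After adding slack variables, this is a formulation with $M=0$ and size at most

$$2q^2+q2^h\le3N^{2/3}\le N.$$

The terms of $d^Iy$ that join different blocks are nonpositive. Hence $d^Iy\le\lceil q/h\rceil$ on the feasible set.

(b) Suppose that $v(LD)\le(2-\epsilon)v(SP)$ for all cut weights. The Corollary, applied with $\epsilon/4$, gives a linear relaxation of maximum cut with size at most $(2N)^{4/\epsilon+3}$ and ratio less than $2-\epsilon/2$. Take $c_1$ from Proposition 3(b) with $\eta=\epsilon/2$, and put $\gamma=c_1/2$. For large $q$ it follows that $N>2^{q^\gamma}$.

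Finally, the rows $r_{ij}$ bound $v(SPLP)$ by the number of edges of the graph, and some cut contains at least half of the edges. □

In particular, a formulation of $A_q$ with no duality gap for any weights has size $2^{\Omega(q)}$. For cut weights, no formulation of polynomial size improves the worst case ratio of $(SPLP)$ by a constant.

## 5. CHOOSING THE SPLITTING

In Theorem 2 the formulation is fixed before the weights, as it is in [12]. Some such restriction is necessary, since otherwise one could impose $dy\le v(SP)$ directly. For splittings, however, it makes sense to ask for the best choice after $d$ is known.

Identify column $j$ with its set of rows $a_j$. For a splitting $\pi$ and a set of rows $U$, let $\pi_j(U)$ count the pieces of $a_j$ that have exactly one element in $U$. By Propositions 1 and 2, the Lagrangian bound $v_\pi$ is the maximum of $dy$ over

$$Q_\pi=\Big\{y\ge0: Ay=1,\ \sum_j\pi_j(U)y_j\ge1\text{ for all }U\text{ of odd size}\Big\}.$$

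Since $\pi_j(U)\equiv|a_j\cap U|\pmod 2$, the constraint for $U$ is implied by

$$\sum_{j:\ |a_j\cap U|\text{ odd}}y_j\ge1. \tag{6}$$

The inequalities (6) are the $\{0,\tfrac12\}$-cuts of Caprara and Fischetti [6] for the system $Ay=1$, $y\ge0$. For a family $\mathcal L$ of odd sets, let $v_{\mathcal L}$ be the value of $(SPLP)$ with (6) added for each $U\in\mathcal L$. A family is *laminar* if any two of its members are disjoint or nested.

A rooted binary tree $T$ whose leaves are the rows induces a splitting of all columns at once. For column $j$, place a token on each leaf in $a_j$ and process the nodes from the leaves upward. A node that receives two tokens pairs and removes them. A node that receives one token passes it to its parent. A token left at the root is the singleton. We write $Q_T$ and $v_T$ for the polytope and the bound of this splitting.

**THEOREM 3:**

(a) For every $d$,

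$$\min_\pi v_\pi=\min_T v_T=\min_{\mathcal L\text{ laminar}}v_{\mathcal L}.$$

(b) The intersection of all the polytopes $Q_\pi$ is the $\{0,\tfrac12\}$-closure, that is, the set of solutions of $(SPLP)$ satisfying every inequality (6).

**PROOF:** Let $U$ be the set of leaves below a node of $T$. At most one token of each column leaves $U$ unpaired, so $\pi_j(U)\le1$ for the tree splitting. If $|U|$ is odd, the constraint of $Q_T$ for $U$ is therefore exactly (6).

Every laminar family of nonempty sets is contained in the family of such leaf sets for some binary tree. Applied to a single set, this proves (b). Applied to a general family, it gives

$$\min_\pi v_\pi\le\min_Tv_T\le\min_{\mathcal L}v_{\mathcal L}.$$

For the reverse inequality we use the standard uncrossing argument of matching theory [15]. Fix $\pi$. By duality, $v_\pi$ is the minimum of $\sum_iu_i-\sum_Uw_U$ subject to $w\ge0$ and

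$$\sum_{i\in a_j}u_i-\sum_U\pi_j(U)w_U\ge d_j,\qquad j=1,\ldots,n. \tag{7}$$

Let $f(U)=|U|(m+1-|U|)$. Among the optimal solutions, choose one minimizing $\sum_Uf(U)w_U$.

Suppose that $w_U,w_W>0$ for sets that are neither disjoint nor nested. One of the pairs $(U\cap W,\,U\cup W)$ and $(U\setminus W,\,W\setminus U)$ consists of odd sets. Subtract $\min(w_U,w_W)$ from $w_U$ and $w_W$, and add it to the variables of that pair. The objective value is unchanged.

Each $\pi_j$ is the cut function of a graph on the rows and node $0$. Its sum over either new pair is therefore at most $\pi_j(U)+\pi_j(W)$, so (7) still holds. The function $f$ is the cut function of the complete graph on these nodes, and its sum strictly decreases. For the first pair this is due to an edge between $U\setminus W$ and $W\setminus U$. For the second it is due to an edge between $U\cap W$ and $0$. This contradicts the choice of $w$.

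Hence the support $\mathcal L$ of $w$ is laminar. Replacing each $\pi_j(U)$ by its residue modulo two preserves (7). So $(u,w)$ is dual feasible for the program defining $v_{\mathcal L}$, and $v_{\mathcal L}\le v_\pi$. □

Even all splittings together leave a large gap on $A_q$. Give value $0$ to the columns with both labels one, and value $1/3$ to all others. This point satisfies $A_qy=1$ and has weight $q/3$ under $d^{\{1,\ldots,q\}}$.

To check (6), fix an odd set $U$ and call a column odd if it meets $U$ in an odd number of rows. Every partition contains an odd number of odd columns. Suppose that at most two columns of value $1/3$ are odd. Then $y^\emptyset$ contains exactly one odd column, say for the pair $\{i,j\}$. The partitions $y^{\{i\}}$ and $y^{\{j\}}$ do not use it. They therefore contain two further odd columns of value $1/3$, one with label one at $i$ and the other with label one at $j$. This is a contradiction, so (6) holds. Thus $v_\pi\ge q/3$ for every splitting, while $v(SP)=1$.

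## APPENDIX

**PROOF OF THEOREM 1:** By Carathéodory's theorem, $x^0$ is a convex combination of at most $N+1$ nonnegative integer solutions $z^t$ of $Mz=b$. Let $J_t$ be the set of edges of $G$ on which $z^t$ is odd. By (1),

$$|J_t\cap\delta(U)|\equiv b(U)\pmod2\quad\text{for all }U\subseteq V. \tag{8}$$

A *pattern* consists of an index $t$, a set $F\subseteq J_t$ of odd size at most $k$, and an orientation of the edges of $F$. We require the set $X$ of tails to be disjoint from the set $Y$ of heads.

For each pattern we require a unit flow from $X$ to $Y$ in $G$. The edges of $J_t\setminus F$ have unlimited capacity, and every other edge $e$ has capacity $x_e$. Explicitly, fix a reference direction for each edge and introduce free variables $\phi_e$ for this pattern, subject to the following constraints:

- the net outflow is zero at each node outside $X\cup Y$;
- the total net outflow from $X$ is one;
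- $-x_e\le\phi_e\le x_e$ for every edge $e\notin J_t\setminus F$.

Let $R$ be the set of $x\ge0$ with $Mx=b$ for which all these flows exist.

For each $t$, an oriented set $F$ is a nonempty set of at most $k$ out of at most $2N$ oriented edges. There are at most $(2N)^k$ such sets, and each contributes at most $2N$ inequalities. Including $x\ge0$, the number of inequalities is at most

$$N+(N+1)(2N)^{k+1}\le(2N)^{k+2}.$$

Every cut separating $X$ from $Y$ contains $F$, and it has finite capacity exactly when it contains no other edge of $J_t$. By the max-flow min-cut theorem, for $x\ge0$ the flow of a pattern exists if and only if

$$x(\delta(W))\ge1\quad\text{whenever }X\subseteq W\subseteq(V\cup\{0\})\setminus Y\text{ and }J_t\cap\delta(W)=F. \tag{9}$$

We first show that $P\subseteq R$. Given $W$ as in (9), let $U$ be whichever of $W$ and its complement avoids node $0$. Then $\delta(U)=\delta(W)$. Since $|F|$ is odd, (8) shows that $b(U)$ is odd. Thus each inequality in (9) is one of the inequalities (2), and it holds on $P$.

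Now let $x\in R$ and put

$$x'=\frac{(k+1)x+x^0}{k+2}.$$

Clearly $x'\ge0$ and $Mx'=b$. By Proposition 1, it remains to prove $x'(\delta(U))\ge1$ for each $U\subseteq V$ with $b(U)$ odd.

**CASE 1:** $x^0(\delta(U))\ge k+2$. Since $x\ge0$,

$$x'(\delta(U))\ge\frac{x^0(\delta(U))}{k+2}\ge1.$$

**CASE 2:** $x^0(\delta(U))<k+2$. Some $z^t$ then satisfies $z^t(\delta(U))<k+2$. This number is odd by (1), and $k$ is odd, so it is at most $k$. Hence $F=J_t\cap\delta(U)$ has at most $k$ edges, and $|F|$ is odd by (8).

Orient each edge of $F$ away from $U$. The tails lie in $U$ and the heads lie outside it, so this is a pattern. Taking $W=U$ in (9) gives $x(\delta(U))\ge1$. Also $x^0(\delta(U))\ge1$, because $x^0\in P$. Therefore $x'(\delta(U))\ge1$.

This proves (a).

For (b), the first inequality of (4) follows from $P\subseteq R$ and Proposition 2. For the second, let $x$ be feasible in $(LP_k)$. Both $x$ and $x^0$ satisfy the side constraints, so $Sx'=s$. Moreover $x'\in P$ by (a). Proposition 2 now gives

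$$\frac{(k+1)\,dHx+dHx^0}{k+2}=dHx'\le v(LD).$$

Solving for $dHx$ and taking the supremum over $x$ yields (4). □
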